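# The High-Rate Tradeoff between Transmitter Interface Complexity and Expected Distortion for Bandwidth-Matched Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless Gaussian source is sent over a composite Gaussian channel, with one channel use per source symbol and with the signal-to-noise ratio (SNR) $\gamma$ known only to the receiver. Uncoded transmission minimizes the expected distortion, but it requires the source to be handed to the channel with infinite precision. Liang, Goldsmith and Effros proposed comparing transmission schemes by their expected distortion together with the number of bits that cross the source-channel interface. We study the optimal tradeoff when the transmitter interface carries $K$ nats per symbol and the receiver interface is unconstrained.

For every bounded SNR distribution with at least two positive points in its support, and every $K$ above a finite threshold, we prove that the minimum expected distortion of a unit-variance source is exactly $e^{-2K}+(1-e^{-2K})\,\mathbb E[1/(1+\gamma)]$. It is achieved by vector quantization followed by uncoded transmission of the reproduction vector. For Rayleigh fading the formula holds up to an error that is doubly exponentially small in $K$. As a consequence, a finite-rate interface is lossless if and only if the channel has at most one positive SNR.

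## I. Introduction

When the channel is ergodic, a source and a channel can be connected through a bit pipe whose rate is the channel capacity, and nothing is lost. The situation changes for a *composite channel*, whose state is drawn once, held fixed, and revealed only to the receiver. Liang, Goldsmith and Effros [1] showed that a bit pipe remains optimal under the distortion versus outage metric, but that separation schemes are suboptimal under the expected distortion metric. They suggested describing each scheme by its expected distortion and its *interface complexity*, the number of bits per source symbol passed between the source and channel processing units. They evaluated this pair for several schemes. The boundary of the achievable region was not determined.

The question is sharpest for a Gaussian source and a slowly fading Gaussian channel of equal bandwidth. Uncoded transmission is optimal in every state [2], [3], and its interface complexity is infinite. A multi-resolution source code with a broadcast channel code [4] never needs an interface faster than the capacity of the best state, but its expected distortion is visibly larger [1, Sec. IV-C]. One would like to know whether a finite interface can close this gap, what each further bit is worth, and how the channel processing unit should use bits that no channel state can decode.

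We answer these questions for the transmitter interface at high rates. Suppose the SNR is bounded and its support contains at least two positive values. Above a finite threshold, each further bit per real symbol divides the gap to uncoded transmission by exactly four. An optimal system quantizes the source, scales the reproduction vector and transmits it. It has no channel code, and it does not depend on the fading distribution.

This scheme is known. Transmitting a quantizer codeword directly appears in the work of Bross, Lapidoth and Tinguely [5], [6], and Kipnis and Reeves [7] showed that the error of a random spherical quantizer behaves like Gaussian noise in later estimation. Our contribution is the converse.

The best earlier lower bound of which we are aware is the cut-set bound. It shows no loss at all once the interface rate reaches the capacity of the best state. The source broadcast bounds of [8], [9] and the optimality results for uncoded schemes in [10] concern transmitters that observe the source directly. Achievable expected rates for related two-hop fading systems were studied in [11].

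Following Ozarow [12] and Reznic, Feder and Zamir [8], we introduce an auxiliary noisy observation of the source. We then study the mutual information as a function of two SNRs, that of the auxiliary observation and that of the channel. Costa's entropy power inequality [13] controls this function in each variable separately. We show that the interface constraint bounds its mixed derivative, and we integrate the resulting differential inequality.

Section II defines the model and collects background results. Section III gives the main theorem, its consequences and examples. The converse is proved in Section IV, and Section V concludes. One estimate is deferred to the Appendix.

## II. System Model and Performance Metrics

Logarithms are natural. We write $N_t$ for a $\mathcal N(0,tI_n)$ vector independent of everything else, and
$$\operatorname{mmse}(A|\mathcal G)=\tfrac1n\mathbb E|A-\mathbb E[A|\mathcal G]|^2,\qquad \mathsf N(A|\mathcal G)=\tfrac1{2\pi e}e^{2h(A|\mathcal G)/n}.$$
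Relative entropy is denoted by $\mathrm{KL}$, and $z^+=\max\{z,0\}$.

### A. Interface Complexity and Expected Distortion

The source is $V\sim\mathcal N(0,I_n)$. The source processing unit maps $V$ to an index $M$ that takes at most $e^{nK}$ values. Thus $K$ is the transmitter interface complexity of [1], measured in nats. The channel processing unit maps $M$ to $X\in\mathbb R^n$ with $\mathbb E|X|^2\le n$.

The state $\gamma\ge0$ has distribution $\mu$ and is independent of the source. The receiver observes $\gamma$ and
$$Y_\gamma=\sqrt\gamma\,X+Z,\qquad Z\sim\mathcal N(0,I_n).$$
It is not required to decode $M$. The distortion in state $\gamma$ is $D(\gamma)=\operatorname{mmse}(V|Y_\gamma)$.

Let $D^e(K)$ be the infimum of $\int D\,d\mu$ over all blocklengths and all such systems. Without an interface constraint the optimum is
$$D^*=\int\frac{d\mu(\gamma)}{1+\gamma}.$$
The cut-set bound is $D(\gamma)\ge\max\{e^{-2K},1/(1+\gamma)\}$.

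### B. Background: Estimation and Transport Inequalities

*1) Derivatives of mutual information.* Let $A,B$ be random vectors in $\mathbb R^n$ with all moments finite, and let $Z,Z'$ be independent standard Gaussian noises. Put
$$\Phi(s,\gamma)=\exp\Big\{\tfrac2n I\big(A,B;\sqrt sA+Z',\sqrt\gamma B+Z\big)\Big\}.$$
Let $\Sigma_{AA},\Sigma_{AB},\Sigma_{BB}$ be the blocks of the random conditional covariance of $(A,B)$ given the two observations. Using the Frobenius norm, set
$$v=\tfrac1n\mathbb E\operatorname{tr}\Sigma_{AA},\qquad x=\tfrac1n\mathbb E\operatorname{tr}\Sigma_{BB},\qquad b=\tfrac1n\mathbb E\|\Sigma_{AB}\|^2 .$$
The I-MMSE relation [14] and the formula for the Jacobian of the MMSE matrix [15, Theorem 2] give
$$
\begin{gathered}
\Phi_s=v\Phi,\qquad \Phi_\gamma=x\Phi,\qquad \Phi_{s\gamma}=(vx-b)\Phi,\\
\Phi_{ss}=-\tfrac{\Phi}{n}\mathbb E\|\Sigma_{AA}-vI\|^2,\qquad
\Phi_{\gamma\gamma}=-\tfrac{\Phi}{n}\mathbb E\|\Sigma_{BB}-xI\|^2 .
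\end{gathered}\tag{1}
$$
These derivatives are continuous on the closed quadrant.

*2) Transport inequalities.* Let $W_2$ be the quadratic Wasserstein distance, and define
$$\mathsf W(A,B|\mathcal G)^2=\tfrac1n\mathbb E\,W_2^2(P_{A|\mathcal G},P_{B|\mathcal G}).$$
This distance satisfies the triangle inequality. It does not increase when the same independent noise is added to both arguments.

The dimensional Talagrand inequality [16, eq. (6) and Theorem 2.1], rescaled and averaged by Jensen's inequality, states that
$$\mathsf W(A,N_t|\mathcal G)^2\le\tfrac1n\mathbb E|A|^2+t-2\sqrt{t\,\mathsf N(A|\mathcal G)}.\tag{2}$$
We also use Talagrand's original inequality [17],
$$W_2^2\big(P,\mathcal N(c,tI)\big)\le2t\,\mathrm{KL}\big(P\,\|\,\mathcal N(c,tI)\big).\tag{3}$$
Finally, joint convexity of relative entropy, applied to an optimal coupling, gives
$$\mathrm{KL}\big(P*\mathcal N(0,uI)\,\|\,Q*\mathcal N(0,uI)\big)\le W_2^2(P,Q)/(2u).\tag{4}$$

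## III. Optimal Tradeoff under Expected Distortion Metric

### A. High Interface Rates

The following definition measures how far the channel is from having a single state.

**Definition 1.** For $p\ge2$, the distribution $\mu$ is *$p$-spread* if there is a $g\ge1/p$ such that
$$\mu\big([1/p,\,g]\big)\ge1/p,\qquad \mu\big([g+1/p,\,p]\big)\ge1/p .$$

A distribution with two distinct positive points in its support is $p$-spread for all large $p$.

**Theorem 1.** *There is an absolute constant $k$ with the following property. Let $\mu$ be $p$-spread, let $K\ge k\log p$, and put*
$$\bar D(K)=e^{-2K}+(1-e^{-2K})D^* .$$
*Then*
$$\bar D(K)-e^{-2K}\mu\big((p,\infty)\big)\le D^e(K)\le\bar D(K).\tag{5}$$
*In particular, if $\mu$ is also supported in $[0,p]$, then $D^e(K)=\bar D(K)$.*

*The lower bound in (5) holds at every blocklength and for every channel input $X$ with $I(V;X)\le nK$ and $\mathbb E|X|^2\le n$.*

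We do not compute $k$. The order $\log p$ of the threshold cannot be improved. Indeed, the uniform distribution on $\{p/2,p\}$ is $p$-spread, and for $0<K<\frac12\log(1+p/2)$ a Shannon separation scheme achieves $e^{-2K}<\bar D(K)$.

**Proof of achievability.** By the rate-distortion theorem there are indices $M$ with $\delta_n=\operatorname{mmse}(V|M)\to e^{-2K}$. Let $U=\mathbb E[V|M]$ and send $X=U/\sqrt{1-\delta_n}$. The best scalar multiple of $Y_\gamma$ estimates $U$ with error $(1-\delta_n)/(1+\gamma)$ per symbol. Since $V-U$ is orthogonal to every function of $(M,Z)$,
$$D(\gamma)\le\delta_n+\frac{1-\delta_n}{1+\gamma}.$$
Integrate and let $n\to\infty$. ∎

The converse is proved in Section IV. We first give two consequences.

**Corollary 1.** *We have $D^e(K)=D^*$ for some finite $K$ if and only if the support of $\mu$ contains at most one positive point. Otherwise*
$$\lim_{K\to\infty}e^{2K}\big(D^e(K)-D^*\big)=\int\frac{\gamma}{1+\gamma}\,d\mu(\gamma)>0 .$$

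**Proof.** If there is no positive point, then $D^e(K)=D^*=1$. If there is exactly one, Shannon separation at the capacity of that state attains $D^*$. Otherwise apply (5) with $p=e^{K/k}$ for large $K$ to obtain the limit. Since $D^e$ is nonincreasing, $D^e(K)>D^*$ for every $K$. ∎

**Corollary 2.** *Replace the interface by a memoryless first hop of capacity $K$ per source symbol, followed by a relay that may process whole blocks. There is no direct link. If $\mu$ is $p$-spread and supported in $[0,p]$, and $K\ge k\log p$, then the minimum expected distortion is $\bar D(K)$. If the first hop is a Gaussian channel used once per source symbol, amplify-and-forward is optimal.*

**Proof.** Data processing gives $I(V;X)\le nK$, so the lower bound applies. The achievability proof applies with $M$ replaced by the relay's observation. On a Gaussian first hop, uncoded transmission gives $\delta_n=e^{-2K}$, and $U$ is a multiple of that observation. ∎

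### B. Examples: Two-State and Rayleigh Fading Channels

*1) Two states.* Let $\gamma\in\{1,3\}$ with equal probabilities. The cut-set bound equals $D^*=3/8$ for every interface of at least one bit per symbol. Theorem 1 gives
$$D^e(K)=\tfrac38+\tfrac58e^{-2K}$$
for all sufficiently large $K$.

*2) Rayleigh fading.* Consider the complex system of [1, Sec. IV-C], with unit source variance and mean SNR $\bar\gamma$. The receiver can remove the phase, so a complex symbol is a pair of real symbols. An interface of $R$ bits per complex symbol corresponds to $e^{-2K}=2^{-R}$. Taking $p=2^{R/(2k)}$ in (5), we obtain for all large $R$
$$0\le 2^{-R}+(1-2^{-R})D^*-D^e\le 2^{-R}\exp\big\{-2^{R/(2k)}/\bar\gamma\big\},$$
where $D^*=\bar\gamma^{-1}e^{1/\bar\gamma}\int_{1/\bar\gamma}^\infty t^{-1}e^{-t}\,dt$.

## IV. Converse under Expected Distortion Metric

The converse cannot be proved one state at a time, because in any single state a separation scheme beats the scheme of Theorem 1. We must show that a gain in one state forces a larger loss elsewhere.

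We attach to each system a nonnegative *deficit* $\Lambda$. We show that its losses are at least a fixed multiple of $\Lambda$, while its gains are at most a much smaller multiple. All estimates have to be linear in $\Lambda$ for the conclusion to be exact.

### A. Notation

We may assume that $X$ takes finitely many values. In general, let $X_j\to X$ in $L^2$ be conditional expectations of $X$ on finite partitions of $\mathbb R^n$. They satisfy both constraints. Testing with bounded continuous estimators gives $\limsup_jD_j(\gamma)\le D(\gamma)$. Since $D_j\le1$, a lower bound on $\int D_j\,d\mu$ passes to $\int D\,d\mu$.

Put $\delta=e^{-2K}$. The constraint $I(V;X)\le nK$ says that $\mathsf N(V|X)\ge\delta$. Hence
$$\varepsilon=\operatorname{mmse}(V|X)-\delta\ge0 .$$
Let $V_s=\sqrt sV+Z'$, and let $\Phi$ be the function in (1) for $(A,B)=(V,X)$. Then
$$\Phi(s,0)=1+s,\qquad 1\le\Phi\le(1+s)(1+\gamma),\qquad v,x\le1.$$
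Define
$$r(\gamma)=D(\gamma)-\frac{1+\delta\gamma}{1+\gamma},\qquad \varphi(\gamma)=\Phi(0,\gamma),\qquad a(\gamma)=1+\gamma-\varphi(\gamma).$$
Here $r$ is the excess distortion over the scheme of Theorem 1, and $a$ measures the gap between $I(X;Y_\gamma)$ and capacity. By (1), $a$ is convex. It is nonnegative and $a(0)=0$, so it is also nondecreasing.

Let $\gamma_1$ minimize $r$ on $[1/p,g]$, and let $\gamma_2$ minimize $r$ on $[g+1/p,p]$. Set
$$a_0=a(g+1/p),\qquad \Lambda=\varepsilon+r(\gamma_1)^++a_0,\qquad \omega=\sqrt\delta\,\varepsilon .$$

The letter $C$ denotes a positive quantity that may change from line to line and is bounded by an absolute power of $p$. Similarly $C_L$ is bounded by an absolute power of $pL$, where $L\ge1$ is a parameter. Neither depends on $n$, $\delta$ or the system. We write $O(\Lambda)$ for a term of absolute value at most $C\Lambda$. Since $\Lambda\le p+2$, we have $\Lambda^2=O(\Lambda)$.

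We assume $\delta\le1/4$, and we will impose finitely many conditions of the form $\delta\le1/C$. They all follow from $K\ge k\log p$ for a suitable absolute constant $k$.

### B. A Differential Inequality

Fix $(s,\gamma)$, let $\mathcal G$ be the $\sigma$-field generated by $(V_s,Y_\gamma)$, and put $\theta=\delta/(1+\delta s)$. Take a $\mathcal G$-measurable singular value decomposition $\Sigma_{VX}=\sum_{i=1}^n\nu_iu_iw_i^{\mathsf T}$, and define
$$\lambda_i=\operatorname{Var}(u_i^{\mathsf T}V|\mathcal G),\qquad \xi_i=\operatorname{Var}(w_i^{\mathsf T}X|\mathcal G),\qquad \zeta_i=\mathbb E\big[\operatorname{Var}(u_i^{\mathsf T}V|X,\mathcal G)\,\big|\,\mathcal G\big].$$
Choosing $i$ uniformly at random gives scalar random variables $\nu,\lambda,\xi,\zeta$. The squared diagonal entries of a matrix sum to at most its squared Frobenius norm, so (1) gives
$$\mathbb E\lambda=v,\quad \mathbb E\xi=x,\quad \mathbb E\nu^2=b,\quad \operatorname{Var}\lambda\le\frac{|\Phi_{ss}|}{\Phi},\quad \operatorname{Var}\xi\le\frac{|\Phi_{\gamma\gamma}|}{\Phi}.\tag{6}$$

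The interface leaves a residual variance of about $\theta$ that $X$ cannot explain. The next lemma makes this precise.

**Lemma 1.** *Let $J=\min\{\zeta,\theta/\sqrt\delta\}-\theta$. Then $\lambda-\theta-J\ge0$ and*
$$\nu^2\le(\lambda-\theta-J)\xi,\qquad \mathbb EJ^2\le4\omega,\qquad \mathbb EJ\ge-(s+4)\omega .\tag{7}$$

**Proof.** Replacing $V$ by $\mathbb E[V|X,\mathcal G]$ does not change $\Sigma_{VX}$, and it changes $\lambda$ to $\lambda-\zeta\ge0$. The Cauchy–Schwarz inequality gives $\nu^2\le(\lambda-\zeta)\xi$. The first claims follow from $\theta+J\le\zeta$.

Given $X$, the output $Y_\gamma$ is independent of $(V,V_s)$. Linear estimation therefore gives
$$\mathbb E\zeta=\operatorname{mmse}(V|X,V_s)\le\frac{\delta+\varepsilon}{1+s(\delta+\varepsilon)}\le\theta+\varepsilon .$$
Also $I(V;V_s|X)\le\frac n2\log(1+s(\delta+\varepsilon))$, so
$$\mathsf N(V|X,\mathcal G)\ge\frac{\delta}{1+s(\delta+\varepsilon)}\ge\theta e^{-s\varepsilon}.\tag{8}$$
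Put $z=\zeta/\theta$. Subadditivity of entropy in the basis $(u_i)$, the Gaussian maximum entropy bound and (8) give $\mathbb E\log z\ge-s\varepsilon$. Let $\psi(z)=z-1-\log z\ge0$. Since $s\theta\le1$,
$$\mathbb E\psi(z)\le\varepsilon/\theta+s\varepsilon\le2\varepsilon/\theta .$$

Let $q=\delta^{-1/2}\ge2$ and $z'=\min\{z,q\}$, so that $J=\theta(z'-1)$. We have $(z'-1)^2\le2q\psi(z')\le2q\psi(z)$. Hence $\mathbb EJ^2\le4q\theta\varepsilon\le4\omega$.

Convexity of $\psi$ gives $\psi(z)\ge\frac{q-1}{q}(z-q)^+$. Therefore
$$z'-1\ge\log z'\ge\log z-\frac{(z-q)^+}{q}\ge\log z-\frac{\psi(z)}{q-1}.$$
It follows that $\mathbb EJ\ge-\theta s\varepsilon-2\varepsilon/(q-1)\ge-(s+4)\omega$. ∎

Taking expectations in the first inequality of (7) gives
$$vx-b\ge\theta x-(s+4)\omega-2\sqrt{\omega\operatorname{Var}\xi}-\sqrt{\operatorname{Var}\lambda\operatorname{Var}\xi}.\tag{9}$$

A change of variables removes the term $\theta x$. Let
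$$\Phi^*(s,\gamma)=1+s+\gamma(1+\delta s).$$
This is the value of $\Phi$ for i.i.d. unit-variance Gaussian pairs with squared correlation $1-\delta$. Define
$$\sigma=\frac{s}{1+\delta s},\qquad H(\sigma,\gamma)=\frac{\Phi(s,\gamma)-\Phi^*(s,\gamma)}{1+\delta s}=(1-\delta\sigma)\Phi-1-(1-\delta)\sigma-\gamma .$$
Direct differentiation gives
$$H_{\sigma\sigma}=\frac{\Phi_{ss}}{(1-\delta\sigma)^3},\qquad H_{\gamma\gamma}=(1-\delta\sigma)\Phi_{\gamma\gamma},\qquad H_{\sigma\gamma}=\frac{\Phi_{s\gamma}-\theta\Phi_\gamma}{1-\delta\sigma}.$$
Thus $H$ is concave in each variable separately. For $\delta\sigma\le1/2$, (1), (6) and (9) yield
$$H_{\sigma\gamma}+\sqrt{H_{\sigma\sigma}H_{\gamma\gamma}}\ge-2(s+4)\Phi\cdot\Big(\omega+\sqrt{\omega|H_{\gamma\gamma}|}\Big).\tag{10}$$

On the axes we have $H(\sigma,0)=0$, $H(0,\gamma)=-a(\gamma)\le0$ and $H_\sigma(0,\gamma)=(D(\gamma)-\delta)\varphi(\gamma)-(1-\delta)$. Concavity in $\sigma$ then links $H$ to the distortion:
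$$H(\sigma,\gamma)\le\sigma\Big[r(\gamma)\varphi(\gamma)-\frac{(1-\delta)a(\gamma)}{1+\gamma}\Big].\tag{11}$$

### C. Propagation of Lower Bounds

If $\omega=0$, then (10) says that $H$ is concave along every line of negative slope. A lower bound at one point then extends to a long triangle. The next lemma shows that the error term costs little. The coefficient of $A$ in its conclusion is one, whatever the length $L$.

**Lemma 2.** *Let $\sigma_0\in[0,2]$, $L\ge1$, $g'\ge g$ and $g'+1/p\le\Gamma\le p+1$. Suppose that $H(\sigma_0,\Gamma)\ge-A$, where $0\le A\le C\Lambda$. If $\delta\le1/C_L$, then*
$$-A-C_L\delta^{1/4}\Lambda\le H\le C_L\Lambda\qquad\text{on }[\sigma_0,\sigma_0+L]\times[0,g'].$$

**Proof.** Let $\beta=1/(4pL)$ and $h_0=1/(4p)$. For $0<h\le h_0$ define
$$T_h=\{(\sigma,\gamma):\sigma\ge\sigma_0,\ \gamma\ge0,\ \gamma+\beta(\sigma-\sigma_0)\le\Gamma-h\},\qquad m(h)=\max_{T_h}(-H).$$
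The function $m$ is nonnegative and nonincreasing. All the triangles lie in the rectangle $\mathcal R=[\sigma_0,\sigma_0+\Gamma/\beta]\times[0,\Gamma]$. We take $\delta$ small enough that $\delta\sigma\le1/2$ on $\mathcal R$. The triangle $T_{h_0}$ contains $[\sigma_0,\sigma_0+L]\times[0,g'']$, where $g''=g'+1/(2p)$. By concavity in $\gamma$, we have $H(\sigma_0,\gamma)\ge-A$ for $0\le\gamma\le\Gamma$.

*Upper bound.* We claim that
$$H\le C_L\big(\Lambda+m(h_0)\big)\quad\text{on }\mathcal R.\tag{12}$$
By (11), $H(\sigma,\gamma_1)\le C_L\Lambda$. We divide $\mathcal R$ into three regions.

- If $\gamma\ge\gamma_1$, concavity and $H(\sigma,0)=0$ give $H(\sigma,\gamma)\le(\gamma/\gamma_1)H(\sigma,\gamma_1)$.
- If $\gamma<\gamma_1$ and $\sigma\le\sigma_0+L$, write $\gamma_1$ as a convex combination of $\gamma$ and $g''$. The weight on $\gamma$ is at least $1/C$, and $H(\sigma,g'')\ge-m(h_0)$. Concavity gives (12).
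- If $\gamma<\gamma_1$ and $\sigma>\sigma_0+L$, extrapolate by concavity in $\sigma$, using the lower bound at $\sigma_0$ and the upper bound at $\sigma_0+L$.

*Curvature.* Fix $h\le h_0$. Let $\gamma(\sigma)$ be the height of $T_{2h/3}$ above $\sigma$. Integration by parts gives
$$\int_0^{\gamma(\sigma)}\gamma|H_{\gamma\gamma}|\,d\gamma=H(\sigma,\gamma(\sigma))-\gamma(\sigma)H_\gamma(\sigma,\gamma(\sigma))\le\frac{C_L}{h}\big(\Lambda+m(h/3)\big).$$
For the inequality we used (12), and bounded $H_\gamma$ from below by the slope of the chord to $(\sigma,\gamma(\sigma)+h/3)\in T_{h/3}$.

Let $\ell_t$ be the hypotenuse of $T_t$. By Fubini's theorem there is a $t\in[2h/3,h]$ with
$$\int_{\ell_t}\gamma|H_{\gamma\gamma}|\,d\sigma\le\frac{C_L}{h^2}\big(\Lambda+m(h/3)\big).\tag{13}$$

*Lower bound.* Let $f(\sigma)$ be the restriction of $H$ to $\ell_t$. By (10),
$$f''=H_{\sigma\sigma}-2\beta H_{\sigma\gamma}+\beta^2H_{\gamma\gamma}\le C_L\Big(\omega+\sqrt{\omega|H_{\gamma\gamma}|}\Big).$$
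Both end values of $f$ are at least $-A$. The Green function of $-d^2/d\sigma^2$ on an interval is at most the distance from the integration point to the right endpoint, which here is $\gamma/\beta$. Therefore
$$f\ge-A-C_L\int_{\ell_t}\gamma\Big(\omega+\sqrt{\omega|H_{\gamma\gamma}|}\Big)d\sigma .$$
Concavity in $\gamma$ extends this bound to $T_t\supseteq T_h$. The Cauchy–Schwarz inequality and (13) now give
$$m(h)\le A+C_L\omega+\frac{C_L}{h}\sqrt{\omega\big(\Lambda+m(h/3)\big)}.\tag{14}$$

We close this recursion with a weighted supremum, as in interior estimates for elliptic equations [18]. Let $S=\sup_{0<h\le h_0}h^2m(h)$, which is finite because $H$ is continuous on $\mathcal R$. Multiplying (14) by $h^2$ and using $\omega\le\Lambda$ gives
$$S\le C_L\Lambda+C_L\sqrt{\Lambda(\Lambda+9S)}.$$
Hence $S\le C_L\Lambda$. Substituting this into (14) at $h=h_0$, and using $\omega\le\sqrt\delta\Lambda$, yields $m(h_0)\le A+C_L\delta^{1/4}\Lambda$. Together with (12), this proves the lemma. ∎

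### D. Extension to Higher SNR

To apply Lemma 2 to every state in $[0,p]$, we need a lower bound on $H$ at an SNR above $p$. The deficit does not control such an SNR directly. We obtain the bound by showing that $X$ is conditionally close to a linear function of $V$.

**Lemma 3.** *If $\delta\le1/C$, there is a $\sigma_0\in[1,2]$ with $H(\sigma_0,p+1)\ge-C\Lambda$.*

**Proof.** *Choice of a point.* Apply Lemma 2 with left edge $0$, $g'=g$, $\Gamma=g+1/p$, $A=a_0$ and $L=4p+8$. This gives
$$H=O(\Lambda)\quad\text{on }[0,4p+8]\times[0,g].\tag{15}$$

On the rectangle $[1,2]\times[g/4,g/2]$, separate concavity implies $H_\sigma,H_\gamma=O(\Lambda)$. Hence the integrals of $|H_{\sigma\sigma}|$ and $|H_{\gamma\gamma}|$ over this rectangle are $O(\Lambda)$. The integral of $H_{\sigma\gamma}$ is $O(\Lambda)$ by (15), and its negative part is at most $C(|H_{\sigma\sigma}|+|H_{\gamma\gamma}|+\omega)$ by (10). So the rectangle contains a point $(\sigma_0,\gamma_0)$ at which $H$ and all its derivatives of order one and two are $O(\Lambda)$.

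We work at this point, with $s=\sigma_0/(1-\delta\sigma_0)\le4$ and the notation of Section IV-B. Define
$$v_*=\frac{1+\delta\gamma_0}{\Phi^*},\qquad x_*=\frac{1+\delta s}{\Phi^*},\qquad \kappa=\frac{\sqrt{1-\delta}}{1+\delta s},\qquad \nu_*=\kappa x_* .$$
These numbers lie in $[1/C,1]$ and satisfy
$$v_*=\theta+\kappa^2x_*,\qquad \nu_*^2=v_*x_*-\Phi^*_{s\gamma}/\Phi^*.$$
Since $\Phi-\Phi^*=(1+\delta s)H$, (1) and (6) give
$$v=v_*+O(\Lambda),\quad x=x_*+O(\Lambda),\quad \mathbb E\nu^2=\nu_*^2+O(\Lambda),\quad \operatorname{Var}\lambda+\operatorname{Var}\xi=O(\Lambda).\tag{16}$$

*Conditional linearity.* By (7) and the arithmetic-geometric mean inequality, $\nu\le\nu_*+y$, where
$$y=\frac12\Big[\frac{\lambda-v_*-J}{\kappa}+\kappa(\xi-x_*)\Big].$$
By (7) and (16), $\mathbb Ey\le C\Lambda$ and $\mathbb Ey^2\le C\Lambda$.

Put $\Delta=\mathbb E(\nu-\nu_*)^2$. From $\mathbb E\nu^2\le\nu_*\mathbb E\nu+\mathbb E[\nu y]$ we obtain
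$$\Delta\le\nu_*^2-\mathbb E\nu^2+2\nu_*\mathbb Ey+2\sqrt{\Delta\,\mathbb Ey^2}\le C\Lambda+C\sqrt{\Delta\Lambda}.$$
Hence $\Delta=O(\Lambda)$. Expanding $\Delta$ and using (16) gives $\mathbb E\nu=\nu_*+O(\Lambda)$.

Let $\tilde V=V-\mathbb E[V|\mathcal G]$, $\tilde X=X-\mathbb E[X|\mathcal G]$ and $\Omega=\sum_iu_iw_i^{\mathsf T}$. The matrix $\Omega$ is orthogonal and $\mathcal G$-measurable, and
$$\tfrac1n\mathbb E|\tilde V-\kappa\Omega\tilde X|^2=v-2\kappa\mathbb E\nu+\kappa^2x=\theta+O(\Lambda).$$
By (8), the entropy power of $\tilde V-\kappa\Omega\tilde X$ given $(X,\mathcal G)$ is at least $\theta e^{-s\varepsilon}$. Apply (2) given $(X,\mathcal G)$ with variance $\theta$, and average the resulting couplings over $X$. This gives
$$\mathsf W(\tilde V,\ \kappa\Omega\tilde X+N_\theta\,|\,\mathcal G)^2\le C\Lambda .\tag{17}$$

*Transfer from $V$ to $X$.* Let $\eta=1/(p+1-\gamma_0)$ and $t=\kappa^2\eta/2-\theta$. For $\delta\le1/C$ we have $t\ge\eta/4$, so $s+1/t\le4p+8$. The SNRs of independent Gaussian observations add. The chain rule and (15) therefore give
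$$\mathsf N(\tilde V+N_t|\mathcal G)=t\,\frac{\Phi(s+1/t,\gamma_0)}{\Phi(s,\gamma_0)}=t+v_*+O(\Lambda).$$
By (2) and (16),
$$\mathsf W(\tilde V+N_t,\ N_{t+v_*}\,|\,\mathcal G)^2\le C\Lambda.$$
Combine this with (17) by the triangle inequality, and multiply both arguments by $\Omega^{\mathsf T}/\kappa$. Since $(\theta+t)/\kappa^2=\eta/2$ and $(t+v_*)/\kappa^2=x_*+\eta/2$, we obtain
$$\mathsf W(\tilde X+N_{\eta/2},\ N_{x_*+\eta/2}\,|\,\mathcal G)^2\le C\Lambda .$$

By (4) with $u=\eta/2$, the conditional relative entropy of $\tilde X+N_\eta$ with respect to $\mathcal N(0,(x_*+\eta)I)$ is at most $Cn\Lambda$. Its second moment per symbol is $x_*+\eta+O(\Lambda)$. Hence $\mathsf N(\tilde X+N_\eta|\mathcal G)\ge(x_*+\eta)e^{-C\Lambda}$. Using the chain rule again,
$$\frac{\Phi(s,p+1)}{\Phi(s,\gamma_0)}=\frac{\mathsf N(\tilde X+N_\eta|\mathcal G)}{\eta}\ge\Big(1+\frac{x_*}{\eta}\Big)e^{-C\Lambda}=\frac{\Phi^*(s,p+1)}{\Phi^*(s,\gamma_0)}\,e^{-C\Lambda}.$$
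With (15), this gives $\Phi(s,p+1)\ge\Phi^*(s,p+1)-C\Lambda$, as required. ∎

### E. Cost of an Inefficient Quantizer

We next bound $\varepsilon$ by the other two terms of the deficit.

**Lemma 4.** $\varepsilon\le C\big(r(\gamma_1)^++a_0\big)$.

**Proof.** Let $U=\mathbb E[V|X]$ and $\delta'=\delta+\varepsilon$. The Appendix shows that
$$\operatorname{mmse}(U\,|\,U+N_{1/s})\ge\frac{1-\delta'}{1+s(1-\delta')}-96s\varepsilon,\qquad 0<s\le\tfrac12 .\tag{18}$$
Let $\Psi$ be the function in (1) for $(A,B)=(U,X)$. The left side of (18) is $\partial_s\log\Psi(s,0)$, so integration gives
$$\Psi(s,0)\ge1+s(1-\delta')-72s^2\varepsilon .$$
We also have $\Psi(0,\gamma)=\varphi(\gamma)$ and $\Psi_s(0,\gamma)=(D(\gamma)-\delta')\varphi(\gamma)$.

Repeat the construction leading to (6) for the pair $(U,X)$, using only $\nu^2\le\lambda\xi$. This gives $\Psi_{s\gamma}\ge-\sqrt{\Psi_{ss}\Psi_{\gamma\gamma}}$. Thus $\Psi$ is concave on the segment from $(0,\gamma_1)$ to $(s,0)$, and
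$$\Psi(s,0)\le\varphi(\gamma_1)-\gamma_1\varphi'(\gamma_1)+s\big(D(\gamma_1)-\delta'\big)\varphi(\gamma_1).$$
Convexity of $a$ gives
$$\varphi(\gamma_1)-\gamma_1\varphi'(\gamma_1)\le1+\gamma_1a'(\gamma_1)\le1+p^2a_0.$$
Moreover $D(\gamma_1)\ge\delta'$ and $\varphi(\gamma_1)\le1+\gamma_1$. Comparing the two bounds on $\Psi(s,0)$, we find
$$(\gamma_1-72s)\,\varepsilon\le(1+\gamma_1)\,r(\gamma_1)+p^2a_0/s .$$
Take $s=1/(144p)$. ∎

### F. Proof of the Converse of Theorem 1

Lemma 3 gives $H(\sigma_0,p+1)\ge-C_1\Lambda$, where $C_1$ is a fixed power of $p$. Apply Lemma 2 with this $\sigma_0$, with $g'=p$ and $\Gamma=p+1$, and with a length $L$ to be chosen. If $\delta\le1/C_L$, then
$$H(\sigma_0+L,\gamma)\ge-(C_1+1)\Lambda,\qquad 0\le\gamma\le p .$$
Put $\tau=(C_1+1)/L$. By (11),
$$r(\gamma)\varphi(\gamma)\ge\frac{(1-\delta)a(\gamma)}{1+\gamma}-\tau\Lambda,\qquad 0\le\gamma\le p .\tag{19}$$

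This bounds the gains. Since $\varphi\ge1$ and $a\ge0$, we have $r\ge-\tau\Lambda$ on $[0,p]$.

It also bounds the losses. Taking $\gamma=\gamma_2$ in (19) gives $a_0\le a(\gamma_2)\le C(r(\gamma_2)^++\tau\Lambda)$. Together with Lemma 4,
$$\Lambda\le C_2\big(r(\gamma_1)^++r(\gamma_2)^++\tau\Lambda\big),$$
where $C_2$ is a fixed power of $p$ and does not depend on $L$.

The points $\gamma_1$ and $\gamma_2$ minimize $r$ on disjoint intervals, each of probability at least $1/p$. Hence
$$\int_{[0,p]}r\,d\mu\ge\frac{r(\gamma_1)^++r(\gamma_2)^+}{p}-\tau\Lambda\ge\Big(\frac1{pC_2}-2\tau\Big)\Lambda .$$
Choose $L=2pC_2(C_1+1)$, which makes the right side nonnegative. This $L$ is bounded by an absolute power of $p$, so every condition imposed on $\delta$ follows from $K\ge k\log p$ with $k$ absolute.

For $\gamma>p$, the bound $D(\gamma)\ge1/(1+\gamma)$ gives $r(\gamma)\ge-\delta$. Therefore
$$\int D\,d\mu-\bar D(K)=\int r\,d\mu\ge-\delta\,\mu\big((p,\infty)\big),$$
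which is the lower bound in (5). ∎

## V. Conclusions

We studied the tradeoff between transmitter interface complexity and expected distortion for a Gaussian source and a composite Gaussian channel of equal bandwidth. When the SNR is bounded and its support contains at least two positive values, we determined the tradeoff exactly above a finite interface rate. In this regime it is optimal to quantize the source and forward the reproduction vector without a channel code. No finite interface rate attains the unconstrained optimum, in contrast with the distortion versus outage metric [1].

The theorem does not cover interface rates below the threshold, where channel decoding can help. It also does not cover a constrained receiver interface, unequal bandwidths, or the binary example of [1].

## Appendix: Estimation of the Reproduction Vector at Low SNR

We prove (18). Let $A=U+N_1$ and $B=V+N_1'$, with independent noises. Let $P$ denote the true law of these and the following vectors. Let $Q$ denote the Gaussian law obtained by taking $U\sim\mathcal N(0,(1-\delta)I)$ and $V=U+N_\delta$.

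*Distance to the Gaussian law.* By (2), applied to $V-U$ given $X$, we can couple $V$ with $T=U+N_\delta$ so that $N_\delta$ is independent of $X$ and $\mathbb E|V-T|^2\le n\varepsilon$. Hence the law of $(U+N_{1/2},V+N'_{1/2})$ is within $W_2$-distance $\sqrt{n\varepsilon}$ of the law of $(U+N_{1/2},T+N'_{1/2})$.

The latter is also the law of $(T+G_1,T+G_2)$, where $(G_1,G_2)$ is centered Gaussian, independent of $T$, with covariance
$$\begin{pmatrix}\frac12-\delta&-\delta\\-\delta&\frac12\end{pmatrix}\otimes I_n .$$
This matrix is positive definite for $\delta\le1/4$. Replacing $T$ by $V$ moves the law by at most $\sqrt{2n\varepsilon}$. The result is the law of $(U+N_{1/2},V+N'_{1/2})$ under $Q$.

Since $(1+\sqrt2)^2\le6$, inequality (4) with $u=1/2$ gives
$$\mathrm{KL}(P_{AB}\|Q_{AB})\le6n\varepsilon .$$

*Adding noise to one coordinate.* Under $Q$, the law of $A$ given $B$ is isotropic Gaussian with variance at most $2$. By the chain rule and (3),
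$$\mathbb E\,W_2^2(P_{A|B},Q_{A|B})\le24n\varepsilon .$$
Let $A'=A+N_{1/s-1}$, so that $A'$ has the form $U+N_{1/s}$. The added variance is at least $1/(2s)$. Apply (4) given $B$. Because $V$ is exactly Gaussian we have $P_B=Q_B$, and so
$$\mathrm{KL}(P_{A'B}\|Q_{A'B})\le24ns\varepsilon .$$

*Comparison of estimators.* Under $Q$, the law of $B$ given $A'$ is isotropic Gaussian with variance at most $2$ and mean $cA'$ for a scalar $c$. Under $P$ we have $\mathbb E[B|A']=\mathbb E[U|A']$. The distance between two means is at most the $W_2$-distance between the laws, so the chain rule and (3) give
$$\mathbb E\big|\mathbb E[U|A']-cA'\big|^2\le96ns\varepsilon .$$
Since $\mathbb E|U|^2=n(1-\delta')$, every scalar $c$ satisfies
$$\tfrac1n\mathbb E|U-cA'|^2\ge\frac{1-\delta'}{1+s(1-\delta')}.$$
Inequality (18) now follows from the orthogonality principle. ∎
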